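# A short proof that variational and classical information criteria agree asymptotically in linear regression

Claude

*Autonomous unpublished manuscript*

## Summary

You, Ormerod & Müller (2014) studied variational Bayes for the linear model with independent normal and inverse gamma priors. Their main theorems say that the variational Akaike information criterion differs from AIC by $o_p(1)$ as the prior scale $B$ tends to zero, and that the variational Bayesian information criterion differs from BIC by $O_p(1)$. We give a short, self-contained proof of both under the same assumptions: fixed dimension, normal errors, and independent and identically distributed covariates that are independent of the errors and have a finite, nonsingular second moment matrix. The proof uses one matrix identity and one identity for the deviance. It also shows that the two differences are almost surely $O(n^{-1})$ and $O(1)$, and that $B$ need not tend to zero. Consistency of the variational estimators is obtained along the way.

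*Key words:* Akaike information criterion; Bayesian information criterion; consistency; deviance; mean field approximation.

## 1. Introduction

Variational Bayes (VB) replaces a posterior distribution by a product distribution that is cheap to compute. When many models are fitted in this way, it is convenient to compare them using the VB output alone. One then needs to know whether the comparison agrees with the classical criteria AIC (Akaike 1973) and BIC (Schwarz 1978).

You, Ormerod & Müller (2014), henceforth YOM, considered this question for linear regression. They studied a criterion VAIC, which is the variational version (McGrory & Titterington 2007) of the deviance information criterion (Spiegelhalter *et al.* 2002), and a criterion VBIC built from the variational lower bound. Their Theorems 1 and 2 match these with AIC and BIC. Their argument bounds a variance parameter and its reciprocal with the help of an eigendecomposition, deduces consistency, and then takes limits term by term in expanded formulas for each criterion. One of these limits is incorrect, although the theorems are true (see Section 4.1).

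Later work has moved to other models. Ormerod, You & Müller (2017) treat spike and slab priors. Zhang & Yang (2024) relate the lower bound to BIC in regular parametric models through a Bernstein–von Mises theorem, under an exponential moment condition on third derivatives of the log-likelihood. Li *et al.* (2025) develop predictive VB criteria on compact parameter spaces under higher moment conditions. Neither general theory covers covariates with only two finite moments. Zens, Steel & Szabó (2026) obtain an exact penalised likelihood form of the lower bound for latent regression models with a $g$-prior. We know of no proof of the theorems of YOM under their assumptions other than the original one.

Our proof has two steps. First, the VB covariance matrix is no larger than the prior covariance matrix. This puts the VB estimates within $O(n^{-1})$ of the maximum likelihood estimates, with no preliminary bound on the variance parameter and no consistency argument. Second, we measure the deviance from its minimum, where first order errors vanish. Both theorems then follow from the same formula.

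The ingredients are classical. The shrinkage form of a normal posterior mean is in Lindley & Smith (1972), and the trace formula for an effective number of parameters is in MacKay (1992) and Spiegelhalter *et al.* (2002). The variance parameter $d$ below, the idea of rearranging its fixed point equation, and the use of the Stirling and digamma expansions come from YOM. Zens *et al.* (2026) also evaluate the likelihood at this variance parameter. Our contribution is the shorter route, which uses none of the results of YOM.

Section 2 sets out the model. Section 3 compares the VB estimates with maximum likelihood, and Section 4 proves the two theorems. Section 5 gives a numerical check and Section 6 concludes. Two algebraic propositions are proved in the Appendix.

## 2. Variational Bayes estimation for linear regression

Let $\mathbf X$ be an $n\times p$ matrix with rows $\mathbf x_i^\top$, and write $\mathbf G=\mathbf X^\top\mathbf X$. The model for the response, with parameter $\boldsymbol\theta=(\boldsymbol\beta,\sigma^2)$, is

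$$
\mathbf y\mid\boldsymbol\theta\sim N(\mathbf X\boldsymbol\beta,\sigma^2\mathbf I),\qquad
\boldsymbol\beta\sim N(\mathbf 0,v\mathbf I),\qquad
\sigma^2\sim \mathrm{IG}(A,B). \tag{1}
$$

The two priors are independent and $v,A,B>0$. Put $a=A+n/2$. The VB approximation $q$ makes $\boldsymbol\beta$ and $\sigma^2$ independent, with $\boldsymbol\beta\sim N(\boldsymbol\mu,\boldsymbol\Sigma)$ and $\sigma^2\sim\mathrm{IG}(a,ad)$. Its parameters $\boldsymbol\mu$, $\boldsymbol\Sigma$ and $d>0$ satisfy the mean field equations

$$
\boldsymbol\Sigma^{-1}=\mathbf G/d+\mathbf I/v, \tag{2}
$$

$$
\boldsymbol\mu=\boldsymbol\Sigma\mathbf X^\top\mathbf y/d, \tag{3}
$$

$$
(n+2A)\,d=2B+\mathbb E_q\|\mathbf y-\mathbf X\boldsymbol\beta\|^2. \tag{4}
$$

These are equations (2)–(4) of YOM, who write $\sigma_\beta^2$ for $v$ and $B_{q(\sigma^2)}$ for $ad$. Everything below holds for every solution of these equations, and in particular for the optimal one.

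The VB estimator is $\boldsymbol\theta^*=\mathbb E_q\boldsymbol\theta=(\boldsymbol\mu,\sigma^2_{\rm VB})$, where $\sigma^2_{\rm VB}=ad/(a-1)$ for $a>1$. When $\mathbf X$ has rank $p$, the maximum likelihood estimator is $\hat{\boldsymbol\theta}=(\hat{\boldsymbol\beta},\hat\sigma^2)$, where $\hat{\boldsymbol\beta}=\mathbf G^{-1}\mathbf X^\top\mathbf y$ and $n\hat\sigma^2=\|\mathbf y-\mathbf X\hat{\boldsymbol\beta}\|^2$.

## 3. Main results

Define

$$
\mathbf K=\boldsymbol\Sigma/v,\qquad k=\mathbb E_q\|\mathbf X(\boldsymbol\beta-\hat{\boldsymbol\beta})\|^2/d .
$$

The matrix $\mathbf K$ is the ratio of the VB covariance to the prior variance. We write $\preceq$ for the positive semidefinite order.

**Proposition 1.** *If $\mathbf X$ has rank $p$, then $\mathbf 0\preceq\mathbf K\preceq\mathbf I$ and*

(a) $\boldsymbol\mu=(\mathbf I-\mathbf K)\hat{\boldsymbol\beta}$;

(b) $k=p-\operatorname{tr}\mathbf K+v^{-1}\hat{\boldsymbol\beta}^\top(\mathbf I-\mathbf K)\mathbf K\hat{\boldsymbol\beta}$;

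(c) $(n+2A-k)\,d=n\hat\sigma^2+2B$.

The proof is in the Appendix. As a first use we recover the diffuse prior limit of YOM, which is not needed for the theorems.

**Result 1.** Fix $A$, $B$ and the data, with $\mathbf X$ of rank $p$, and put $d_\infty=(n\hat\sigma^2+2B)/(n+2A-p)$. As $v\to\infty$, each of $d-d_\infty$, $\boldsymbol\mu-\hat{\boldsymbol\beta}$ and $\boldsymbol\Sigma-d_\infty\mathbf G^{-1}$ is $O(v^{-1})$.

**Proof.** Proposition 1(b) gives $k\le p+\|\hat{\boldsymbol\beta}\|^2/v$. Since $n+2A>p$, part (c) shows that $d$ stays bounded. By (2), $\boldsymbol\Sigma\preceq d\mathbf G^{-1}$, so $\mathbf K=O(v^{-1})$. Substitute this into (a)–(c) and into the form $\boldsymbol\Sigma=(\mathbf I-\mathbf K)d\mathbf G^{-1}$ of (2). ∎

### 3.1. Theory

We now let $n\to\infty$ under the assumptions of YOM:

- **A1.** $y_i=\mathbf x_i^\top\boldsymbol\beta_0+\varepsilon_i$, with independent $N(0,\sigma_0^2)$ errors and $0<\sigma_0^2<\infty$.
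- **A2.** The $\mathbf x_i$ are independent and identically distributed, and $p$ is fixed.
- **A3.** $\mathbf M=\mathbb E(\mathbf x_i\mathbf x_i^\top)$ is finite and positive definite.
- **A4.** $\mathbf x_i$ and $\varepsilon_i$ are independent.

As in the strong law arguments of YOM, the pairs $(\mathbf x_i,\varepsilon_i)$ are understood to be independent across $i$. Positive definiteness in A3 is their condition that no nontrivial linear combination of the covariates vanishes almost surely.

By the strong law, $\mathbf G/n\to\mathbf M$, $\mathbf X^\top\boldsymbol\varepsilon/n\to\mathbf 0$ and $\|\boldsymbol\varepsilon\|^2/n\to\sigma_0^2$. Also $\hat{\boldsymbol\beta}=\boldsymbol\beta_0+\mathbf G^{-1}\mathbf X^\top\boldsymbol\varepsilon$ and $n\hat\sigma^2=\|\boldsymbol\varepsilon\|^2-\boldsymbol\varepsilon^\top\mathbf X\mathbf G^{-1}\mathbf X^\top\boldsymbol\varepsilon$. Hence, almost surely,

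$$
\mathbf G/n\to\mathbf M,\qquad \hat{\boldsymbol\beta}\to\boldsymbol\beta_0,\qquad \hat\sigma^2\to\sigma_0^2. \tag{5}
$$

This is our only use of the sampling assumptions. In the proofs we fix an outcome satisfying (5), and take $n$ large enough that $\mathbf X$ has rank $p$, $\hat\sigma^2>0$ and $a>1$.

We call the hyperparameters *bounded* if $A$, $B$ and $1/v$ lie in $(0,C]$ for a constant $C$. They may be fixed or vary with $n$. The $O(\cdot)$ terms below may depend on the outcome and on $C$, but are uniform over such hyperparameters and over solutions of (2)–(4).

**Result 2.** Under A1–A4 with bounded hyperparameters, almost surely each of

$$
d-\hat\sigma^2,\qquad \sigma^2_{\rm VB}-\hat\sigma^2,\qquad \boldsymbol\mu-\hat{\boldsymbol\beta},\qquad k-p
$$

is $O(n^{-1})$, and $n\boldsymbol\Sigma\to\sigma_0^2\mathbf M^{-1}$. In particular, $\boldsymbol\mu$ and $\sigma^2_{\rm VB}$ are strongly consistent for $\boldsymbol\beta_0$ and $\sigma_0^2$.

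**Proof.** Since $\mathbf 0\preceq\mathbf K\preceq\mathbf I$, Proposition 1(b) gives $k=O(1)$. Part (c) then gives

$$
d=\frac{\hat\sigma^2+2B/n}{1+(2A-k)/n}=\hat\sigma^2+O(n^{-1}),
$$

and the same estimate holds for $\sigma^2_{\rm VB}=d/(1-1/a)$. Now (2) and (5) give $n\boldsymbol\Sigma\to\sigma_0^2\mathbf M^{-1}$. Thus $\mathbf K=O(n^{-1})$, and (a) and (b) give the claims about $\boldsymbol\mu$ and $k$. ∎

## 4. Variational information criteria

Let $P=p+1$, and write the deviance as

$$
D(\boldsymbol\theta)=-2\log p(\mathbf y\mid\boldsymbol\theta)=n\log(2\pi\sigma^2)+\|\mathbf y-\mathbf X\boldsymbol\beta\|^2/\sigma^2 .
$$

Let $\psi$ be the digamma function. We use the standard expansions

$$
\psi(a)=\log a-\frac1{2a}+O(a^{-2}),\qquad
\log\Gamma(a)=\Big(a-\frac12\Big)\log a-a+O(1) \tag{6}
$$

as $a\to\infty$ (Abramowitz & Stegun 1964, formulas 6.3.18 and 6.1.41).

### 4.1. Variational Akaike information criterion

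The two criteria to be compared are

$$
\mathrm{AIC}=D(\hat{\boldsymbol\theta})+2P,\qquad
\mathrm{VAIC}=D(\boldsymbol\theta^*)+2P_D^*,
$$

where $P_D^*=\mathbb E_qD(\boldsymbol\theta)-D(\boldsymbol\theta^*)$. The next proposition, proved in the Appendix, measures both terms of $P_D^*$ from the minimum deviance.

**Proposition 2.** *Let $h(t)=t-1-\log t$. If $\mathbf X$ has rank $p$ and $\hat\sigma^2>0$, then*

(a) $D(\boldsymbol\theta)-D(\hat{\boldsymbol\theta})=\|\mathbf X(\boldsymbol\beta-\hat{\boldsymbol\beta})\|^2/\sigma^2+n\,h(\hat\sigma^2/\sigma^2)$ *for every $\boldsymbol\theta$;*

(b) $\mathbb E_qD(\boldsymbol\theta)-D(\hat{\boldsymbol\theta})=k+n\{\log a-\psi(a)\}+n\,h(\hat\sigma^2/d)$.

**Theorem 1.** *Under A1–A4 with bounded hyperparameters, almost surely*

$$
P_D^*=P+O(n^{-1})\qquad\text{and}\qquad \mathrm{VAIC}=\mathrm{AIC}+O(n^{-1}).
$$

*In particular, $P_D^*-P$ and $\mathrm{VAIC}-\mathrm{AIC}$ tend to zero in probability, whether $B$ is fixed or tends to zero at any rate.*

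**Proof.** By Result 2, both $\hat\sigma^2/d$ and $\hat\sigma^2/\sigma^2_{\rm VB}$ are $1+O(n^{-1})$. Since $h(1)=h'(1)=0$, the function $nh$ is $O(n^{-1})$ at both points. Next, $\|\mathbf X(\boldsymbol\mu-\hat{\boldsymbol\beta})\|^2\le\|\mathbf G\|\,\|\boldsymbol\mu-\hat{\boldsymbol\beta}\|^2=O(n^{-1})$. Finally, $k=p+O(n^{-1})$, and (6) gives $n\{\log a-\psi(a)\}=1+O(n^{-1})$. Proposition 2 therefore yields

$$
D(\boldsymbol\theta^*)=D(\hat{\boldsymbol\theta})+O(n^{-1}),\qquad
\mathbb E_qD(\boldsymbol\theta)=D(\hat{\boldsymbol\theta})+P+O(n^{-1}). \tag{7}
$$

Both claims follow from the definitions. ∎

**Remark.** Proposition 2(b) of YOM states that $n\log\{n\hat\sigma^2/(2ad)\}\to0$. Our Proposition 1(c) gives $2ad=n\hat\sigma^2+2B+kd$, so for fixed $B$ the limit is in fact $-p-2B/\sigma_0^2$. This does not vanish as $B\to0$. In their expansion of $\mathrm{VAIC}-\mathrm{AIC}$ it is offset by the same constant, omitted from another term. Writing the deviance in terms of $h$ makes this cancellation automatic.

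### 4.2. Variational Bayesian information criterion

Let $\log\underline p_q(\mathbf y)=\mathbb E_q\log\{p(\mathbf y,\boldsymbol\theta)/q(\boldsymbol\theta)\}$ be the variational lower bound. The criteria are now

$$
\mathrm{BIC}=D(\hat{\boldsymbol\theta})+P\log n,\qquad
\mathrm{VBIC}=-2\log\underline p_q(\mathbf y)+2\mathbb E_q\log p(\boldsymbol\theta).
$$

**Theorem 2.** *Under A1–A4 with bounded hyperparameters, $\mathrm{VBIC}=\mathrm{BIC}+O(1)$ almost surely. In particular, $\mathrm{VBIC}=\mathrm{BIC}+O_p(1)$.*

**Proof.** The prior cancels from the definition, leaving

$$
\mathrm{VBIC}=\mathbb E_qD(\boldsymbol\theta)+2\mathbb E_q\log q(\boldsymbol\beta)+2\mathbb E_q\log q(\sigma^2).
$$

The first term is $D(\hat{\boldsymbol\theta})+O(1)$ by (7). The normal and inverse gamma entropy formulas, with Result 2 and (6), give

$$
\begin{aligned}
2\mathbb E_q\log q(\boldsymbol\beta)&=-\log|2\pi e\boldsymbol\Sigma|=p\log n+O(1),\\
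2\mathbb E_q\log q(\sigma^2)&=2\{(a+1)\psi(a)-\log\Gamma(a)-a-\log(ad)\}=\log a+O(1).
\end{aligned}
$$

Since $\log a=\log n+O(1)$, the three terms add up to $\mathrm{BIC}+O(1)$. ∎

## 5. Numerical example

The exact formulas can be checked against the simulations of YOM. Let $v\to\infty$ and then $B\to0$, with the data fixed. By Result 1 and Proposition 1, $\boldsymbol\mu\to\hat{\boldsymbol\beta}$, $k\to p$ and $\hat\sigma^2/d\to t=1+(2A-p)/n$. By Proposition 2, $\mathrm{VAIC}-\mathrm{AIC}$ then tends to

$$
\Delta_n=2n\,h(t)-n\,h(t-t/a)+2n\{\log a-\psi(a)\}-2,
$$

which does not depend on the data. Table 1 compares $\Delta_n$ with the simulated means in Table 1(b) of YOM, who took $v=10^8$ and $B=10^{-8}$. The two agree to within about one per cent.

**Table 1.** *Limiting and simulated differences for $p=5$ and $A=0.01$.*

| $n$ | $\Delta_n$ | Mean absolute difference in YOM |
|---|---|---|
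| 10 | $7.49\times10^{-1}$ | $7.51\times10^{-1}$ |
| 100 | $1.47\times10^{-2}$ | $1.48\times10^{-2}$ |
| 1000 | $1.11\times10^{-3}$ | $1.11\times10^{-3}$ |

## 6. Conclusions

For model (1) in fixed dimension, both equivalence theorems reduce to the two estimates in (7) and an entropy calculation. The bound $\boldsymbol\Sigma\preceq v\mathbf I$ supplies the required control of the VB solution. Only the limits (5) are used, with $\mathbf M$ positive definite and $\sigma_0^2>0$. The same proofs therefore apply to fixed designs, non-normal errors and misspecified regressions whenever such limits exist.

## Appendix: Proofs

Both proofs use the least squares decomposition

$$
\|\mathbf y-\mathbf X\boldsymbol\beta\|^2=n\hat\sigma^2+\|\mathbf X(\boldsymbol\beta-\hat{\boldsymbol\beta})\|^2. \tag{8}
$$

**Proof of Proposition 1.** By (2), $\boldsymbol\Sigma^{-1}\succeq\mathbf I/v$, so $\mathbf 0\preceq\mathbf K\preceq\mathbf I$. Multiplying (2) by $\boldsymbol\Sigma$ gives

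$$
\boldsymbol\Sigma\mathbf G/d=\mathbf I-\mathbf K. \tag{9}
$$

Since $\mathbf X^\top\mathbf y=\mathbf G\hat{\boldsymbol\beta}$, (3) and (9) give (a). Under $q$, the vector $\boldsymbol\beta-\hat{\boldsymbol\beta}$ thus has mean $-\mathbf K\hat{\boldsymbol\beta}$ and covariance $\boldsymbol\Sigma$. Hence

$$
k=\operatorname{tr}(\boldsymbol\Sigma\mathbf G/d)+v^{-1}\hat{\boldsymbol\beta}^\top(\boldsymbol\Sigma\mathbf G/d)\mathbf K\hat{\boldsymbol\beta},
$$

which is (b) by (9). By (8), the expectation in (4) equals $n\hat\sigma^2+kd$, which gives (c). ∎

**Proof of Proposition 2.** Substitute (8) into $D(\boldsymbol\theta)$ and subtract $D(\hat{\boldsymbol\theta})=n\log(2\pi\hat\sigma^2)+n$. This gives (a).

Under $q$, the precision $\sigma^{-2}$ is independent of $\boldsymbol\beta$ and is gamma distributed with shape $a$ and rate $ad$. Thus $\mathbb E_q\sigma^{-2}=1/d$ and $\mathbb E_q\log\sigma^{-2}=\psi(a)-\log(ad)$. The first term in (a) therefore has expectation $k$, and

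$$
\mathbb E_q\,h(\hat\sigma^2/\sigma^2)=h(\hat\sigma^2/d)+\log a-\psi(a).
$$

This gives (b). ∎

## References

Abramowitz, M. & Stegun, I.A. (1964). *Handbook of Mathematical Functions.* New York: Dover.

Akaike, H. (1973). Information theory and an extension of the maximum likelihood principle. In *Proceedings of the 2nd International Symposium on Information Theory*, eds. B.N. Petrov & F. Csaki, pp. 267–281. Budapest: Akadémiai Kiadó.

Li, Y., Mallick, S.K., Zeng, T. & Zhang, J. (2025). Comparing misspecified models with big data: a variational Bayesian perspective. arXiv:2507.00763.

Lindley, D.V. & Smith, A.F.M. (1972). Bayes estimates for the linear model. *J. R. Stat. Soc. Ser. B* **34**, 1–41.

MacKay, D.J.C. (1992). Bayesian interpolation. *Neural Comput.* **4**, 415–447.

McGrory, C.A. & Titterington, D.M. (2007). Variational approximations in Bayesian model selection for finite mixture distributions. *Comput. Statist. Data Anal.* **51**, 5352–5367.

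Ormerod, J.T., You, C. & Müller, S. (2017). A variational Bayes approach to variable selection. *Electron. J. Stat.* **11**, 3549–3594.

Schwarz, G. (1978). Estimating the dimension of a model. *Ann. Statist.* **6**, 461–464.

Spiegelhalter, D.J., Best, N.G., Carlin, B.P. & van der Linde, A. (2002). Bayesian measures of model complexity and fit. *J. R. Stat. Soc. Ser. B* **64**, 583–639.

You, C., Ormerod, J.T. & Müller, S. (2014). On variational Bayes estimation and variational information criteria for linear regression models. *Aust. N. Z. J. Stat.* **56**, 73–87.

Zens, G., Steel, M.F.J. & Szabó, B. (2026). Scalable variable selection and model averaging for latent regression models using approximate variational Bayes. arXiv:2509.11751, version of December 2026.

Zhang, Y. & Yang, Y. (2024). Bayesian model selection via mean-field variational approximation. *J. R. Stat. Soc. Ser. B* **86**, 742–770. arXiv:2312.10607.
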